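# Sharp Safe Multi-view Clustering: The Minimax Cost of a View Increase under the Divergence-based Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-view clustering model is safe if a new view does not leave it worse than the earlier model or a model of the new view alone. Tang and Liu proposed Deep Safe Multi-view Clustering (DSMVC) and bounded its possible degradation by $c(K,M)/\sqrt n$, where $K$ is the number of clusters and $M$ bounds the normalized pairwise loss. We determine the optimal form of this guarantee, treating the denominators of the loss as the random quantities they are. Let $t$ be the logarithm of the model covering number divided by the failure probability. The worst-case degradation of DSMVC has order $\min\{1,M^{1/4}\sqrt{t/n}+M/n\}$, with no dependence on $K$. A modified objective removes the term $M/n$ and needs boundedness only for the better baseline. The resulting rate is minimax optimal up to an absolute constant. Thus $n\asymp\sqrt M$ instances are necessary and sufficient for a nontrivial guarantee, whereas a bound based on the range of the loss needs $n\gtrsim M^2$.

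## 1. Introduction

Multi-view datasets often grow by acquiring new descriptions of the same objects. A new description may reveal cluster structure, or it may mainly add noise. Without labels, these cases are hard to tell apart.

DSMVC [1] learns a convex combination of features from the old views, the new view, and all views. Its main guarantee, Theorem 2 of [1], states that with probability at least $1-\delta$,

$$\mathcal L+\epsilon\le\min\{\mathcal L^{\{1,\dots,p-1\}},\mathcal L^{p}\}+\frac{c_1}{\sqrt n}+c_2\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{1}$$

The three risks belong to DSMVC, the model before the increase, and the model of the new view. The number $\epsilon\ge0$ is the empirical gain. The constants $c_1,c_2$ depend on $K$ and on a bound $M$ for the pairwise hypothesis functions.

However, $M$ is large in ordinary situations. The loss divides by within-cluster kernel sums, which have order $K^{-2}$ for balanced compact clusters and are smaller for rare or diffuse ones. By rescaling, constants obtained from a range condition alone must be at least linear in $M$. Moreover, the denominators are computed from the sample, so the training objective is not an average of a fixed function of two instances.

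We therefore analyze the normalized loss itself, and obtain three results.

- For unmodified DSMVC, the slack in (1) is $O(M^{1/4}\sqrt{t/n}+M/n)$. If $M$ comes from a lower bound on the denominators, $n$ can be replaced by $Kn$ (Theorem 1).
- Deleting the kernel diagonal and adding an observable penalty gives slack $O(M^{1/4}\sqrt{t/n})$. Here $M$ concerns only the better baseline and need not be known (Theorem 2).
- No rule that selects from the model class can improve this rate, and unmodified DSMVC cannot avoid the term $M/n$ (Theorems 3 and 4).

Our boundedness condition covers the within-cluster terms as well as the between-cluster terms considered in [1]. Remark 2 shows that this is necessary.

## 2. Related Work

**Multi-view Clustering.** The divergence-based loss is due to Kampffmeyer et al. [4] and is used for multi-view data in [1, 5, 6]. Jenssen et al. [7] interpreted the underlying Cauchy–Schwarz ratio as a cosine between kernel means, which is our starting point. Yu et al. [8] study the asymptotics of its kernel estimator. For growing data, Chen et al. [11] analyze the convergence of averaged assignments as views are added, and Zhang and Hou [12] give generalization bounds for feature-incremental clustering.

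**Safeness and Generalization.** Tao et al. [3] seek multi-view partitions that are no worse than single-view ones. Tang and Liu give expected-risk guarantees for added views [1] and imputed views [2]. The U-process theory behind (1) [9, 10] treats averages of pair functions and gives faster rates under further conditions. It does not cover sample-dependent denominators. To our knowledge, (1) is the best previous safeness guarantee for this loss, and no matching lower bound was known.

Several of our devices are borrowed. Diagonal deletion is standard in kernel testing [13], and a similar square-root sample size occurs in collision counting [14]. Penalizing by an empirical confidence width follows [15], and our localization argument follows [16].

## 3. The Proposed Method

We first fix the notation and the notion of safeness. We then sharpen the guarantee for DSMVC, introduce the modified objective, and establish its optimality.

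### 3.1. Notations

The multi-view instances $x_1,\dots,x_n$ and $x,x'$ are i.i.d. with law $\mu$. We take $n,K\ge2$ and $0<\delta<1$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

A *model* $f=(\kappa,\mathbf y)$ consists of an assignment $\mathbf y(x)$ in the probability simplex of $\mathbb R^K$ and a kernel

$$\kappa(x,x')=\langle\phi(x),\phi(x')\rangle\in[0,1].$$

Here $\phi$ is a measurable map into the unit sphere of a separable Hilbert space. In DSMVC, $\mathbf y$ is a softmax output and $\kappa$ is a Gaussian kernel on hidden features. Put $D_l(x)=\exp(-\|\mathbf y(x)-\mathbf e_l\|^2)\in[e^{-2},1]$. We use negative exponents in both $\kappa$ and $D_l$, as in [4].

For bounded functions $u,w\ge0$, define

$$A(u,w)=\mathbb E[u(x)w(x')\kappa(x,x')],$$

$$\hat A(u,w)=\frac1{n^2}\sum_{i,j}u(x_i)w(x_j)\kappa(x_i,x_j),\qquad \tilde A(u,w)=\frac1{n(n-1)}\sum_{i\ne j}u(x_i)w(x_j)\kappa(x_i,x_j).$$

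We assume $A(y_l,y_l)>0$, which is automatic for DSMVC. For $F\in\{A,\hat A,\tilde A\}$, let

$$\rho_F(u,w)=\min\Big\{1,\frac{F(u,w)}{\sqrt{F(u,u)F(w,w)}}\Big\},\qquad \mathrm{CS}_F(\mathbf u)=\binom K2^{-1}\sum_{l<s}\rho_F(u_l,u_s).$$

We set $\rho_F=1$ if the denominator vanishes. By Cauchy–Schwarz, the truncation is inactive for $A$ and $\hat A$.

### 3.2. Definitions

Let $U_n=\binom n2^{-1}\sum_{i<j}\langle\mathbf y(x_i),\mathbf y(x_j)\rangle$. The DSMVC objective, Eq. (6) of [1], and its population counterpart are

$$\hat{\mathcal L}_n(f)=\mathrm{CS}_{\hat A}(\mathbf y)+U_n+\mathrm{CS}_{\hat A}(\mathbf D),\qquad \mathcal L(f)=\mathrm{CS}_A(\mathbf y)+\mathbb EU_n+\mathrm{CS}_A(\mathbf D).$$

Both lie in $[0,3]$. Let $f^{\rm old}$ be the model before the view increase and $f^{\rm new}$ the model of the new view.

**Definition 1 (Expected safeness [1]).** A learned model $\hat f$ is *$(\epsilon,\delta,\delta_n)$-expected safe* if $\epsilon\ge0$ and, with probability at least $1-\delta$,

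$$\mathcal L(\hat f)+\epsilon\le\min\{\mathcal L(f^{\rm old}),\mathcal L(f^{\rm new})\}+\delta_n. \tag{2}$$

We call $\delta_n$ the *slack* and ask how fast it can tend to zero.

**Definition 2 (Complexity).** Two models are *close* if their kernels and all their assignment coordinates agree pointwise within a factor $e^{\pm1/n}$. For a fixed class $\mathcal F$, let $N$ be the least size of a subset containing a close model for every member of $\mathcal F$. We assume $N<\infty$ and put

$$t=\log(8N/\delta).$$

For three models chosen independently of the sample, $t=O(\log(2/\delta))$, as in (1). For a network with $W$ bounded parameters, whose logits and $\log\kappa$ are uniformly $L$-Lipschitz in those parameters, $\log N=O(W\log(2+Ln))$.

### 3.3. A Sharp Guarantee for Deep Safe Multi-view Clustering

Write

$$b_l=\sup_xy_l(x),\qquad M_l(f)=\frac{b_l^2}{A(y_l,y_l)}\ge1.$$

**Assumption 1.** We use one of two conditions on a model.

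- (a) $M_l(f)\le M$ for all $l$. In this case put $K_0=1$.
- (b) $A(y_l,y_l)\ge1/M$ for all $l$. In this case put $K_0=K$.

Condition (a) says exactly that the hypothesis functions

$$g_{ls}(x,x')=\frac{\kappa(x,x')\,y_l(x)\,y_s(x')}{\sqrt{A(y_l,y_l)A(y_s,y_s)}}$$

are at most $M$ for all $l\le s$. It is the range condition of [1] with $l=s$ included. Condition (b) is the direct way to ensure (a). It forces $M\ge K^2$, because $\sum_l\sqrt{A(y_l,y_l)}\le\sum_l\mathbb Ey_l=1$.

**Theorem 1.** *Fix $M$ and a case of Assumption 1. With probability at least $1-\delta$, inequality (2) holds simultaneously for all $\hat f,f^{\rm old},f^{\rm new}\in\mathcal F$ satisfying that assumption, with*

$$\epsilon=\min\{\hat{\mathcal L}_n(f^{\rm old}),\hat{\mathcal L}_n(f^{\rm new})\}-\hat{\mathcal L}_n(\hat f),\qquad \delta_n=C\Big(M^{1/4}\sqrt{\frac t{K_0n}}+\frac M{K_0n}\Big).$$

All proofs are in the appendix. The DSMVC class contains both baselines, since the safe coefficients can put all their weight on one feature extractor. Its empirical minimizer therefore has $\epsilon\ge0$. Theorem 1 thus concerns the same algorithm and the same gain as (1).

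**Remark 1.** The expected risk could instead be defined as the mean of $\hat{\mathcal L}_n(f)$ on a fresh sample of size $n$. Integrating the tail bound (9) below shows that the two definitions differ by $O(\delta_n)$. Theorem 1 holds under either one.

### 3.4. Diagonal-free Safe Multi-view Clustering

The term $M/n$ comes from the summands $i=j$ in $\hat A$. They inflate the denominators and make diffuse clusters look well separated. We remove them by setting

$$\tilde{\mathcal L}_n(f)=\mathrm{CS}_{\tilde A}(\mathbf y)+U_n+\mathrm{CS}_{\tilde A}(\mathbf D).$$

A deep class also contains models with almost empty clusters, whose risks cannot be estimated. We penalize these models, so that they need not be excluded by assumption. Let $\hat M_l=b_l^2/\tilde A(y_l,y_l)$, possibly infinite, and define

$$\gamma_l=\min\Big\{1,M_l^{1/4}\sqrt{t/n}\Big\},\qquad \hat\gamma_l=\min\Big\{1,\hat M_l^{1/4}\sqrt{t/n}\Big\}.$$

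Let $\Gamma(f)$ and $\hat\Gamma(f)$ be their averages over $l$. The proposed objective is

$$\min_{f\in\mathcal F}\ \mathcal J_n(f),\qquad \mathcal J_n(f)=\tilde{\mathcal L}_n(f)+C_1\hat\Gamma(f), \tag{3}$$

where $C_1$ is an absolute constant fixed in Appendix C. The objective involves neither $\mu$ nor $M$, and the architecture is unchanged.

### 3.5. Theoretical Analysis

The next theorem does not use Assumption 1.

**Theorem 2.** *With probability at least $1-\delta$,*

$$\mathcal L(f)\le\mathcal J_n(f)\le\mathcal L(f)+C\,\Gamma(f)\qquad\text{for all }f\in\mathcal F. \tag{4}$$

*On this event, take any $\hat f,f^{\rm old},f^{\rm new}\in\mathcal F$ and put $\epsilon=\min\{\mathcal J_n(f^{\rm old}),\mathcal J_n(f^{\rm new})\}-\mathcal J_n(\hat f)$. Then*

$$\mathcal L(\hat f)+\epsilon\le\min_{f\in\{f^{\rm old},f^{\rm new}\}}\{\mathcal L(f)+C\,\Gamma(f)\}.$$

*In particular, a solution of (3) has $\epsilon\ge0$. If the baseline of smaller risk satisfies Assumption 1(a), then (2) holds with*

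$$\delta_n=C\min\Big\{1,\;M^{1/4}\sqrt{t/n}\Big\}.$$

Sample splitting removes the dependence on network capacity.

**Corollary 1.** *Let $n\ge4$. Train the two baselines and a fused model by any method on half of the sample. Choose among these three by (3) on the other half. If the better baseline satisfies Assumption 1(a), the chosen model satisfies (1) with $\epsilon\ge0$, $c_1=0$ and $c_2=CM^{1/4}$.*

This follows by conditioning on the first half and applying Theorem 2 with $N\le3$. We next show that the rate is optimal.

**Theorem 3.** *There are absolute constants $c,C_2>0$ with the following property. Fix a case of Assumption 1, integers $n,K,N\ge2$, $\delta\le1/8$, and $M\ge C_2K_0^2$. There are single-view models $f_1,\dots,f_N$ and laws $\mu_1,\dots,\mu_N$ on $N$-view data such that every model satisfies the assumption under every law. For every possibly randomized rule $\hat f\in\{f_1,\dots,f_N\}$, one of these laws gives probability greater than $\delta$ to the event*

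$$\mathcal L(\hat f)\ge\min_v\mathcal L(f_v)+c\min\Big\{1,\;M^{1/4}\sqrt{\frac{\log(8N/\delta)}{K_0n}}\Big\}.$$

For $N=2$, this is a single view increase with two known baselines. For larger $N$, take $f^{\rm new}=f_N$ and let $f^{\rm old}$ be the best of the others. This shows that the complexity term in Theorems 1 and 2 is also necessary.

**Remark 2.** For $K=2$, the construction for case (a) has $g_{12}\le2$, however large $M$ is. The corresponding function for $\mathbf D$ is at most $4e^4$. Letting $M\to\infty$ gives constant slack for every $n$. Hence no guarantee for the normalized risk can depend on between-cluster bounds alone.

**Theorem 4.** *For $n\ge32$, $M\ge8$ and $K\ge2$, there are a two-view law and single-view models $f_1,f_2$ satisfying Assumption 1(a) such that*

$$\mathcal L(f_1)\ge\mathcal L(f_2)+\tfrac1{800}\min\{1,M/n\},$$

*while $\hat{\mathcal L}_n(f_1)<\hat{\mathcal L}_n(f_2)$ with probability at least $0.9$.*

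Thus both terms of Theorem 1 are needed in case (a), and reaching the minimax rate requires changing the objective.

## 4. Comparison of Guarantees

Table 1 compares the bounds under Assumption 1(a). We take $t$ constant, omit absolute constants, and cap each slack at one.

| Guarantee | Slack | Sample size for slack $\eta$ |
|---|---|---|
| From the range condition alone, as in (1) | at least $M/\sqrt n$ | at least $M^2/\eta^2$ |
| DSMVC (Theorem 1, tight) | $M^{1/4}/\sqrt n+M/n$ | $\sqrt M/\eta^2+M/\eta$ |
| Objective (3) (Theorem 2) | $M^{1/4}/\sqrt n$ | $\sqrt M/\eta^2$ |
| Lower bound (Theorem 3) | $M^{1/4}/\sqrt n$ | $\sqrt M/\eta^2$ |

Table 1. The cost of a safe view increase.

**Balanced Compact Clusters.** Suppose that assignments are hard, each cluster has mass of order $1/K$, and the average kernel value within each cluster is bounded below. Then case (b) holds with $M\asymp K^2$. Theorem 1 gives slack $O(\sqrt{t/n}+K/n)$, while a range bound with this $M$ is at least of order $K^2/\sqrt n$.

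**Nearly Empty Clusters.** Suppose that a baseline has $k$ arbitrarily small clusters and that its other clusters have $M_l\le M$. Theorem 2 still gives slack $O(M^{1/4}\sqrt{t/n}+k/K)$ against it.

## 5. Conclusion

Under Assumption 1(a), with $M$ above an absolute constant, the minimax slack of safe divergence-based clustering has order $\min\{1,M^{1/4}\sqrt{t/n}\}$ for every $K$. A penalized diagonal-free objective attains it without knowing $M$.

Under case (b), Theorems 1 and 3 match when $t\ge\sqrt M$ or $n\ge M^{3/2}/(Kt)$. We have not determined the rate throughout the remaining range. Our lower bounds concern rules that return a member of the given class. We have not optimized the constants or run experiments, and, like (1), our guarantees concern clustering risk and not agreement with labels.

## Appendix

### A. Preliminaries

Write $P,P_n$ for the population and empirical means, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable or vector. Note that $t>2$. Besides Bernstein's inequality, we use three published results.

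**Hoeffding [19].** Since $U_n$ is a U-statistic with kernel in $[0,1]$, with probability at least $1-2e^{-t}$,

$$|U_n-\mathbb EU_n|\le\min\{1,\sqrt{2t/n}\}. \tag{5}$$

**Bousquet [17].** Let $Z=\sup_g(P_n-P)g$ over a separable class, closed under negation, with $|g|\le R$ and $Pg^2\le\sigma^2$. With probability at least $1-e^{-t}$,

$$Z\le2\mathbb EZ+\sigma\sqrt{2t/n}+3Rt/n. \tag{6}$$

**Pinelis [18, Theorem 4.1].** For i.i.d. vectors $\xi_1,\dots,\xi_k$ in a separable Hilbert space and $q\ge2$,

$$\Big\|\frac1k\sum_i\xi_i-\mathbb E\xi_1\Big\|_q\le C\Big(\sqrt{\frac{q\,\mathbb E\|\xi_1\|^2}k}+\frac qk\Big\|\max_i\|\xi_i\|\Big\|_q\Big). \tag{7}$$

**Kernel means.** Put $m(u)=\mathbb E[u(x)\phi(x)]$, so that $A(u,w)=\langle m(u),m(w)\rangle$. Since $\kappa\ge0$, these inner products are nonnegative and increasing in $u,w\ge0$.

**Close models.** If $f,f'$ are close, then $\|\mathbf y-\mathbf y'\|_1\le2/n$ pointwise, and hence $|\log D_l-\log D_l'|\le6/n$. Every value of $A,\hat A,\tilde A$ used in the risks, and every $b_l$, changes by a factor within $e^{\pm13/n}$. In particular, zero denominators are preserved. Each $\rho_F$ lies in $[0,1]$ and changes by a factor within $e^{\pm26/n}$. Consequently:

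- $\mathcal L,\hat{\mathcal L}_n,\tilde{\mathcal L}_n$ change by at most $C/n$;
- $\Gamma,\hat\Gamma$ and the constant $M$ in Assumption 1 change by bounded factors.

### B. Proof of Theorem 1

**Lemma 1.** *Let $u_1,\dots,u_K\ge0$ be bounded with $m(u_l)\neq0$, and put $\bar u_l=u_l/\|m(u_l)\|$. Suppose that*

$$\frac1K\sum_l\bar u_l\le R\ \text{ pointwise},\qquad\frac1K\sum_l\mathbb E\bar u_l^2\le Q.$$

*Then, with probability at least $1-3e^{-t}$,*

$$|\mathrm{CS}_{\hat A}(\mathbf u)-\mathrm{CS}_A(\mathbf u)|\le C\Big(\sqrt{\frac{(1-\mathrm{CS}_A(\mathbf u))Rt}n}+\frac{Q+Rt}n\Big).$$

*Proof.* Let $a_l=m(\bar u_l)$, a unit vector. Put $\rho_{ls}=\langle a_l,a_s\rangle$ and $\Delta_l=P_n(\bar u_l\phi)-a_l$.

*Step 1: a variance bound.* For $v=(v_1,\dots,v_K)$ with all $\|v_l\|\le1$, define

$$g_v=\frac1K\sum_l\bar u_l\langle v_l,\phi\rangle,\qquad|v|^2=\frac1K\sum_l\|v_l\|^2.$$

Then $(P_n-P)g_v=K^{-1}\sum_l\langle v_l,\Delta_l\rangle$. Since $\kappa^2\le\kappa$,

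$$\|\mathbb E[\bar u_l\,\phi\otimes\phi]\|_{\rm HS}^2=\mathbb E[\bar u_l(x)\bar u_l(x')\kappa(x,x')^2]\le1.$$

Hence $\mathbb E[\bar u_l\langle v_l,\phi\rangle^2]\le\|v_l\|^2$. Cauchy–Schwarz gives $g_v^2\le RK^{-1}\sum_l\bar u_l\langle v_l,\phi\rangle^2$, so

$$|g_v|\le R,\qquad Pg_v^2\le R|v|^2. \tag{8}$$

*Step 2: linearization.* The empirical ratio $\hat\rho_{ls}$ is the cosine between $a_l+\Delta_l$ and $a_s+\Delta_s$. With $\omega_l=\min\{\|\Delta_l\|,\|\Delta_l\|^2\}$, we claim that

$$\big|\hat\rho_{ls}-\rho_{ls}-\langle a_s-\rho_{ls}a_l,\Delta_l\rangle-\langle a_l-\rho_{ls}a_s,\Delta_s\rangle\big|\le C(\omega_l+\omega_s).$$

If both perturbations have norm at most $1/2$, this is Taylor's theorem, because the cosine has bounded second derivative on vectors of norm at least $1/2$. Otherwise the left side is at most $1+\|\Delta_l\|+\|\Delta_s\|\le8\max\{\omega_l,\omega_s\}$.

Averaging over pairs gives

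$$|\mathrm{CS}_{\hat A}(\mathbf u)-\mathrm{CS}_A(\mathbf u)|\le2|(P_n-P)g_{v^*}|+C\Omega,$$

where

$$v_l^*=\frac1{K-1}\sum_{s\ne l}(a_s-\rho_{ls}a_l),\qquad\Omega=\frac1K\sum_l\omega_l.$$

As $\|a_s-\rho_{ls}a_l\|^2=1-\rho_{ls}^2$, we have $\|v_l^*\|\le1$ and $|v^*|^2\le2(1-\mathrm{CS}_A(\mathbf u))$. Bernstein's inequality and (8) give the required bound on the linear term, with failure probability $2e^{-t}$.

*Step 3: the remainder.* Put $\alpha^2=(Q+Rt)/n$ and

$$Z=\sup\{(P_n-P)g_v:\ \max_l\|v_l\|\le1,\ |v|\le\alpha\}.$$

By Cauchy–Schwarz,

$$\mathbb EZ\le\alpha\Big(\frac1K\sum_l\mathbb E\|\Delta_l\|^2\Big)^{1/2}\le\alpha\sqrt{Q/n}\le\alpha^2.$$

By (6) and (8), $Z\le7\alpha^2$ with probability at least $1-e^{-t}$.

Take $v_l=\Delta_l/\max\{1,\|\Delta_l\|\}$. Then $(P_n-P)g_v=\Omega$ and $|v|^2\le\Omega$. If $\Omega>\alpha^2$, the vector $\alpha v/\sqrt\Omega$ is admissible in the supremum, so $\alpha\sqrt\Omega\le Z$. In either case $\Omega\le49\alpha^2$. ∎

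**Lemma 2.** *For $F\in\{A,\hat A\}$, we have $0\le1-\mathrm{CS}_F(\mathbf D)\le392/K$.*

*Proof.* It suffices to treat $A$ under an arbitrary law, since the empirical law gives $\hat A$. Write $D_l=we^{2y_l}$ with $w=e^{-1-\|\mathbf y\|^2}$. Since $0\le e^{2y}-1\le7y$ on $[0,1]$, and kernel means have nonnegative inner products,

$$\sum_l\|m(D_l)-m(w)\|^2\le49\sum_l\|m(wy_l)\|^2\le49\|m(w)\|^2.$$

Let $a_l$ and $a_0$ be the unit vectors along $m(D_l)$ and $m(w)$. Then $\|a_l-a_0\|\le2\|m(D_l)-m(w)\|/\|m(w)\|$, so $\sum_l\|a_l-a_0\|^2\le196$. Now average the inequality

$$1-\langle a_l,a_s\rangle\le\|a_l-a_0\|^2+\|a_s-a_0\|^2$$

over pairs. ∎

*Proof of Theorem 1.* Fix a model satisfying Assumption 1. Put $R=\sqrt M/K_0\ge1$ and $Q=M/K_0$.

Lemma 1 applies to $\mathbf y$ with these parameters. In case (a), use $\bar y_l\le\sqrt M$. In case (b), use $\bar y_l\le\sqrt M\,y_l$ and $\sum_ly_l=1$. The error is also at most $1$, and $\min\{1,z\}\le\sqrt z$. Hence it is at most $C(\sqrt{Rt/n}+Q/n)$.

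Next, $\mathbb E\kappa\ge K_0/M$. In case (a) this follows from $A(y_l,y_l)\le b_l^2\mathbb E\kappa$. In case (b) it follows from $\mathbb E\kappa=\sum_{l,s}A(y_l,y_s)$. Since $A(D_l,D_l)\ge e^{-4}\mathbb E\kappa$, Lemma 1 applies to $\mathbf D$ with

$$R'=e^2\sqrt{M/K_0}\le e^2KR,\qquad Q'=e^4Q.$$

Together with Lemma 2, this bounds the error for $\mathbf D$ by

$$C\min\Big\{\frac1K,\ \sqrt{\frac{R't}{Kn}}+\frac{Q'+R't}n\Big\}\le C\Big(\sqrt{\frac{Rt}n}+\frac Qn\Big).$$

Here we used $\min\{1/K,R't/n\}\le\sqrt{R't/(Kn)}$.

Adding (5), we obtain, for any $t\ge2$,

$$\Pr\Big\{|\hat{\mathcal L}_n(f)-\mathcal L(f)|>C\big(\sqrt{Rt/n}+Q/n\big)\Big\}\le8e^{-t}. \tag{9}$$

Apply (9) to those members of the cover that satisfy Assumption 1 with $CM$ in place of $M$. The total failure probability is at most $8Ne^{-t}=\delta$. By Appendix A, the deviation bound extends to every member of $\mathcal F$ satisfying Assumption 1. Finally,

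$$\mathcal L(\hat f)+\epsilon=\mathcal L(\hat f)-\hat{\mathcal L}_n(\hat f)+\min\{\hat{\mathcal L}_n(f^{\rm old}),\hat{\mathcal L}_n(f^{\rm new})\},$$

and two applications of the deviation bound give (2). ∎

### C. Proof of Theorem 2

The summands in the next lemma can be as large as $B^2$, yet the error is controlled once $n$ exceeds a multiple of $B$.

**Lemma 3.** *Let $0\le u,w\le B$, with $A(u,u)\le1$ and $A(w,w)\le1$. For $2\le q\le n/B$,*

$$\|\tilde A(u,w)-A(u,w)\|_q\le C\sqrt{Bq/n}.$$

*Proof.* Put $\tau=\sqrt{Bq/n}\le1$. Define $p_u(x)=\langle\phi(x),m(u)\rangle$, and $p_w$ likewise. Then

$$0\le p_u,p_w\le1,\qquad\mathbb E[up_w]=\mathbb E[wp_u]=A(u,w)\le1.$$

Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, both at least $n/3$. For an index set $I$ of size $n_1$, put

$$\hat p(x)=\frac1{n_2}\sum_{j\notin I}w(x_j)\kappa(x,x_j),\qquad T_I=\frac1{n_1}\sum_{i\in I}u(x_i)\hat p(x_i).$$

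The statistic $\tilde A(u,w)$ is the average of the $T_I$. By Minkowski's inequality it suffices to treat one $I$.

By (7), an average of $n_2$ i.i.d. vectors with $\|\xi_j\|\le B$ and $\mathbb E\|\xi_j\|^2\le B$ is within $C\tau$ of its mean in $L^q$. We use this three times.

1. Take $\xi_j=w(x_j)p_u(x_j)$. Their average is $\bar T=\mathbb E[T_I\mid(x_j)_{j\notin I}]$. Hence $\|\bar T-A(u,w)\|_q\le C\tau$.

2. Take $\xi_j=w(x_j)\kappa(\cdot,x_j)$ in $L^2(u\,d\mu)$. Here $\|\xi_j\|^2\le w(x_j)^2p_u(x_j)$, and the mean $p_w$ has norm at most $1$. Hence $V=(\int u\hat p^2\,d\mu)^{1/2}$ satisfies $\|V\|_q\le C$.

3. For fixed $x$, take $\xi_j=w(x_j)\kappa(x,x_j)$. This gives $\|\hat p(x)\|_q\le C$.

We refine the third estimate. Let $\hat p_{-j}$ be $\hat p$ with its $j$th summand omitted. By symmetry, independence, and $B/n_2\le3/2$,

$$\mathbb E\hat p(x)^q=\mathbb E[\xi_j\hat p(x)^{q-1}]\le p_w(x)\,\mathbb E\big(B/n_2+\hat p_{-j}(x)\big)^{q-1}\le C^qp_w(x).$$

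Since $\hat p$ is independent of $(x_i)_{i\in I}$, it follows that

$$\mathbb E\max_{i\in I}\big(u(x_i)\hat p(x_i)\big)^q\le nC^qB^{q-1}\mathbb E[up_w]\le(CB)^q\,\frac nB.$$

Now apply (7) to $T_I$ conditionally on $(x_j)_{j\notin I}$. Each summand has conditional second moment at most $BV^2$. Taking the $L^q$ norm of the conditional bound gives

$$\|T_I-\bar T\|_q\le C\tau\|V\|_q+C\tau^2(n/B)^{1/q}.$$

Because $q\ge2$ and $\tau\le1$, we have $(n/B)^{1/q}=(q/\tau^2)^{1/q}\le2/\tau$. The right side is therefore at most $C\tau$. ∎

*Proof of Theorem 2.* First fix a model and write $r_l=\|m(y_l)\|$.

*Step 1: the risk.* We claim that

$$\|\rho_{\tilde A}(y_l,y_s)-\rho_A(y_l,y_s)\|_t\le C(\gamma_l+\gamma_s). \tag{10}$$

This is trivial if $\gamma_l$ or $\gamma_s$ equals $1$. Otherwise use the functions $y_l/r_l$ and $y_s/r_s$, with $q=t$ and $B=\max\{\sqrt{M_l},\sqrt{M_s}\}$. Let $\zeta$ be the largest of the three errors $|\tilde A-A|$ formed from these two functions. Lemma 3 gives $\|\zeta\|_t\le C(\gamma_l+\gamma_s)$. The ratio changes by at most $2\zeta/(1-\zeta)\le4\zeta$ if $\zeta\le1/2$, and by at most $1\le2\zeta$ otherwise. This proves (10).

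The same estimate holds for $\mathbf D$, because

$$\frac{\sup_xD_l(x)^2}{A(D_l,D_l)}\le\frac{e^4}{\mathbb E\kappa}\le e^4M_l.$$

Average over pairs using Minkowski's inequality, and apply Markov's inequality to the $t$th moment. Then add (5), noting that $\Gamma\ge\min\{1,\sqrt{t/n}\}$. With probability at least $1-3e^{-t}$,

$$|\tilde{\mathcal L}_n-\mathcal L|\le C\Gamma.$$

*Step 2: an upper bound on the penalty.* If $\gamma_l<1$, put $\zeta_l=|\tilde A(y_l,y_l)/r_l^2-1|$. Considering separately $\zeta_l\le1/2$ and $\zeta_l>1/2$ gives $\hat\gamma_l\le2\gamma_l+2\zeta_l$. By Lemma 3, $\|\hat\gamma_l\|_t\le C\gamma_l$, and this is trivial if $\gamma_l=1$. Hence $\hat\Gamma\le C\Gamma$ with probability at least $1-e^{-t}$.

*Step 3: a lower bound on the penalty.* Put

$$\bar r=\max\{r_l,b_lt/n\},\qquad u=y_l/\bar r,\qquad B=b_l/\bar r.$$

Then $A(u,u)\le1$, $B\le n/t$ and $\gamma_l=\sqrt{Bt/n}$. By Lemma 3 and Markov's inequality, $\tilde A(u,u)\le C$ outside an event $E_l$ of probability at most $e^{-t}$. Since $\hat M_l=B^2/\tilde A(u,u)$, we have $\hat\gamma_l\ge c\gamma_l$ outside $E_l$. By Markov's inequality again,

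$$\Pr\Big\{\frac1K\sum_l\gamma_l\mathbf 1_{E_l}>\Gamma/2\Big\}\le2e^{-t}.$$

Thus $\hat\Gamma\ge c\Gamma/2$ with probability at least $1-2e^{-t}$.

*Step 4: uniformity.* Take a union bound over the cover, at a cost of $6Ne^{-t}\le\delta$. By Appendix A and $\Gamma\ge1/n$, there are absolute constants $c',C'$ such that, for all $f\in\mathcal F$,

$$|\tilde{\mathcal L}_n(f)-\mathcal L(f)|\le C'\Gamma(f),\qquad c'\Gamma(f)\le\hat\Gamma(f)\le C'\Gamma(f).$$

Choosing $C_1=C'/c'$ proves (4). The left half of (4) gives

$$\mathcal L(\hat f)+\epsilon\le\min\{\mathcal J_n(f^{\rm old}),\mathcal J_n(f^{\rm new})\},$$

and the right half completes the proof. ∎

### D. Proof of Theorem 3

**Construction.** Put $\theta=K_0/\sqrt M$. By the choice of $C_2$, we may assume that $\theta$ is below any given absolute constant, and in particular $\theta\le1/4$. Let $K_1=\lfloor K/2\rfloor$ and $K_2=K-K_1$. Set $G=1$ in case (a) and $G=K_1$ in case (b).

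The views $x^1,\dots,x^N$ are independent and take values in $\{0,\dots,G\}$. A view with parameter $\vartheta\in[\theta,2\theta]$ equals $0$ with probability $1-\vartheta$ and is otherwise uniform on $\{1,\dots,G\}$.

Model $f_v$ has kernel $\mathbf 1\{x^v=x'^v\}$. For $l\le K_1<s$, its assignments are as follows.

- If $x^v=0$, then $y_l=\theta/K_1$ and $y_s=(1-\theta)/K_2$.
- If $x^v\ne0$, then $y_s=0$. In case (a), $y_l=1/K_1$. In case (b), $y_l=\mathbf 1\{x^v=l\}$.

With orthonormal features $\phi_0,\dots,\phi_G$,

$$m(y_l)=\frac{\theta(1-\vartheta)\phi_0+\vartheta\phi_{\min\{l,G\}}}{K_1},\qquad m(y_s)=\frac{(1-\theta)(1-\vartheta)}{K_2}\phi_0.$$

In case (a), $M_l\le\theta^{-2}=M$ and $M_s\le4\le M$. In case (b), both norms are at least $\theta/K=M^{-1/2}$. So Assumption 1 holds.

For $K=2$, the function $g_{12}$ vanishes unless $x^v=x'^v=0$, where it is at most $\theta/(\vartheta(1-\vartheta))\le2$. For every $K$, we also have $A(D_l,D_l)\ge e^{-4}(1-\vartheta)^2\ge e^{-4}/4$. These are the bounds used in Remark 2.

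**Separation of risks.** Let $\ell(\vartheta)$ be the risk of a model whose view has parameter $\vartheta$. Put

$$z=\frac{\vartheta}{\theta(1-\vartheta)}\in[1,4],\qquad\text{so that}\quad\frac{dz}{d\vartheta}\ge\frac1\theta.$$

The $K_1K_2$ pairs with $l\le K_1<s$ form at least half of all pairs. Their cosine is $(1+z^2)^{-1/2}$, whose derivative on $[1,4]$ is at most $-1/18$. Every other cosine of $\mathbf y$ is $1$ or $(1+z^2)^{-1}$, and so is nonincreasing. Hence

$$\frac d{d\vartheta}\mathrm{CS}_A(\mathbf y)\le-\frac1{36\theta}.$$

The mean of any $[0,1]$-valued function of $(x^v,x'^v)$ has derivative in $[-2,2]$ with respect to $\vartheta$. Since $A(D_l,D_l)\ge e^{-4}/4$, the other two terms of the risk have derivatives bounded by an absolute constant. For $\theta$ small enough, we obtain

$$\ell(\theta)-\ell(\theta(1+\eta))\ge\eta/72\qquad(0<\eta\le1). \tag{11}$$

**Testing.** Put

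$$\Lambda=\log\frac{N-1}\delta,\qquad\eta=\min\Big\{1,\sqrt{\frac\Lambda{8n\theta}}\Big\}.$$

Under $\mu_v$, give view $v$ the parameter $\theta(1+\eta)$ and all other views the parameter $\theta$. The binary divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. Therefore, for $v\ne1$,

$$\mathrm{KL}(\mu_v^{\otimes n}\|\mu_1^{\otimes n})\le4n\theta\eta^2\le\Lambda/2.$$

Suppose that a rule returns $f_v$ with probability at least $1-\delta$ under every $\mu_v$. Under $\mu_1$, some $f_v$ with $v\ne1$ is then returned with probability at most $\delta/(N-1)$. By data processing,

$$\mathrm{KL}(\mu_v^{\otimes n}\|\mu_1^{\otimes n})\ge(1-\delta)\Lambda-\log2\ge\Big(\frac78-\frac13\Big)\Lambda>\frac\Lambda2,$$

where we used $\Lambda\ge\log8$. This is a contradiction.

So, under some $\mu_v$, the rule returns another model with probability greater than $\delta$. By (11), it then loses at least $\eta/72$. Since $\log(8N/\delta)\le3\Lambda$, the theorem follows. ∎

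### E. Proof of Theorem 4

Put $\lambda=\max\{4/M,1/n\}\le1/2$ and $\eta=1/(100\lambda n)$. Let $z$ be a fair bit, and let $\iota$ be independent and uniform on a set of size $100n^2$. The two views are $(\iota,z)$ and $z$.

Both models assign an instance uniformly to the first $\lfloor K/2\rfloor$ clusters if $z=0$, and uniformly to the others if $z=1$. Their kernels are

$$\kappa_1=\lambda+(1-\lambda)\mathbf 1\{\iota=\iota'\},\qquad\kappa_2=1-\eta+\eta\mathbf 1\{z=z'\}.$$

Then $M_l(f_1)\le4/\lambda\le M$ and $M_l(f_2)=4$. The term $U_n$ is the same for both models.

Since $\iota$ and $z$ are independent, every population cosine of $f_1$ equals $1$. For $f_2$, at least half of the cosines of $\mathbf y$ equal $1-\eta$. Hence

$$\mathcal L(f_1)-\mathcal L(f_2)\ge\eta/2\ge\tfrac1{800}\min\{1,M/n\}.$$

Let $n_0,n_1$ count the two values of $z$ in the sample. With probability at least $1-2e^{-n/8}-1/200\ge0.9$, both counts are at least $n/4$ and all $\iota_i$ are distinct. We work on this event.

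Represent a nonzero weight $u(z)\ge0$ by the vector $(n_0u(0),n_1u(1))$, rescaled to have sum one. For either model, the empirical cosine of two such vectors $\alpha,\beta$ is their cosine in the inner product with matrix $\mathbf 1\mathbf 1^\top+\mathrm{diag}(d_0,d_1)$, where

$$d_j=\frac{1-\lambda}{\lambda n_j}\ \text{ for }f_1,\qquad d_j=\frac\eta{1-\eta}\ \text{ for }f_2.$$

The Gram determinant identity gives

$$1-\hat\rho^2=\frac{d_0+d_1+d_0d_1}{(1+\sum_jd_j\alpha_j^2)(1+\sum_jd_j\beta_j^2)}\,(\alpha_0\beta_1-\alpha_1\beta_0)^2.$$

For $f_1$, we have $d_j\le4$ and $d_0+d_1\ge2/(\lambda n)$, so the fraction is at least $2/(25\lambda n)=8\eta$. For $f_2$, it is at most $6\eta$. Thus every empirical cosine of $f_1$, for both $\mathbf y$ and $\mathbf D$, is at most that of $f_2$. The inequality is strict for assignments from different groups. Hence $\hat{\mathcal L}_n(f_1)<\hat{\mathcal L}_n(f_2)$. ∎

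Both lower-bound constructions use finite instance spaces. Their kernels are Gaussian kernels on the vertices of a regular simplex, or limits of such kernels, and their assignments are limits of softmax outputs. By continuity, Theorems 3 and 4 also hold for Gaussian kernels and strictly positive softmax assignments, after adjusting the absolute constants.
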